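# On the Perfect Secrecy Capacity of the 2-user Gaussian Z Interference Channel with Rate-Limited Transmitter Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-user Gaussian Z interference channel (Z-IC) with a one-way link of rate $C$ between the transmitters is studied under *perfect* secrecy: the message of the interfering user must be exactly independent of the output at the unintended receiver. In the linear deterministic model, this is known to cost no more than weak secrecy. The Gaussian model is shown to behave differently. When the two signals reach the unintended receiver with powers within a factor of $3$ of each other, the largest perfectly secret rate of the interfering user is found in closed form for every $C>0$, up to a term that vanishes at high SNR. In this range, perfect and weak secrecy give asymptotically the same rate if and only if $C$ reaches an explicit threshold, which does not depend on the power. For all other gains, the same formula is achievable and is within $0.2$ bit of the optimum at high SNR. Finally, the whole perfect secrecy capacity region is determined to within $3$ bits per user, for all gains and all $C\ge0$.

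## I. Introduction

Shannon's notion of secrecy asks that the eavesdropper's observation be independent of the message [3]. Results on Gaussian networks nearly always relax this to a leakage that vanishes asymptotically [4]. The deterministic models used to guide those results, however, often meet Shannon's requirement at no extra cost. In particular, Mohapatra, Murthy and Lee [1] proved that the perfect, strong and weak secrecy capacity regions of the symmetric deterministic Z-IC with transmitter cooperation coincide. For the Gaussian Z-IC, they considered weak secrecy only.

Gaussian noise can be deconvolved, so it contributes nothing to perfect secrecy. All the protection must come from the transmitters, through jamming or cancelation. This raises two questions: (a) does the equivalence in [1] survive in the Gaussian model, and (b) how much perfectly secret rate does a cooperative link of a given rate provide?

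### A. Prior work

The Z-IC with confidential messages was studied in [5], and structured jamming was developed in [6]. With a rate-limited link, the secure sum capacity of the symmetric Gaussian model is known to within $2$ bits in the weak/moderate interference regime [1], [2]. The secure generalized degrees of freedom regions with no cooperation and with full cooperation appear in [7]. These Gaussian results all allow nonzero leakage.

The closest work on perfect secrecy is by Vatedka, Kashyap and Thangaraj [8]. They obtained achievable rates for a bidirectional relay from lattice distributions with band-limited characteristic functions, and showed that finitely supported inputs cannot work there. Their idea is used in Theorem 5.

Several tools come from other problems. Correlating two signals through a short label is the subject of Wyner's common information [9]. Its exact version [10], [11] completes an approximate distribution with a rarely used residual, and worst-case couplings appear in [11]. The quantity controlled in the achievability proof is maximal leakage [12]. The converse uses optimal transport [13], [14].

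### B. Contributions

1. A perfectly secret scheme is given for all gains and all $C>0$ (Theorem 1). If the interference is weaker than the desired signal at receiver 1, a link rate that does not grow with the power lets user 2 attain its interference-free capacity, at every SNR.
2. A converse is derived by coupling the two transmitted signals in two different ways and relating the couplings to each other (Theorems 2 and 3). At high SNR, it matches the scheme for every $C>0$ when the received powers are within a factor of $3$. Otherwise, it is within $0.2$ bit.
3. In the same range of gains, the link rates for which perfect secrecy asymptotically costs user 2 more than weak secrecy are determined exactly (Theorem 4).
4. The perfect secrecy capacity region is characterized to within $3$ bits per user for all parameters (Theorem 5).

*Notation:* Vectors are in boldface, and $\log$ is to base $2$. For a random vector in $\mathbb R^N$, $\mathsf P(\mathbf x)=\frac1NE\|\mathbf x\|^2$ is its power and $\mathsf N(\mathbf x)=2^{2h(\mathbf x)/N}/(2\pi e)$ is its entropy power. Conditional entropy power is defined in the same way from conditional entropy.

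*Organization:* Sec. II gives the model. Secs. III and IV contain the scheme and the outer bound, and Sec. V contains the capacity results. Examples and conclusions follow in Secs. VI and VII. The proofs are in the Appendix.

## II. System Model

Consider a real Gaussian Z-IC with nonzero direct gains $h_{11},h_{22}$, nonzero cross gain $h_{12}$, unit noise variances and average power $P$ at each transmitter. After scaling, the outputs over $N$ channel uses are

$$\mathbf y_1=\mathbf x_1+\mathbf x_2+\mathbf z_1,\qquad \mathbf y_2=\mathbf x_2+\sigma\mathbf z_2,\tag{1}$$

where $\mathbf z_1,\mathbf z_2$ are independent standard Gaussian vectors, $\mathsf P(\mathbf x_1)\le a^2$ and $\mathsf P(\mathbf x_2)\le b^2$. Here, $a^2=h_{11}^2P$ is the SNR of user 1, $b^2=h_{12}^2P$ is the INR, and $\sigma=|h_{12}/h_{22}|$. The model in [1] has $h_{11}=h_{22}$. *High SNR* means $P\to\infty$ with the gains and $C$ fixed.

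The messages $W_1,W_2$ are independent and uniform. From $W_2$ and private randomness, transmitter 2 produces $\mathbf x_2$ and a label $V$ taking at most $2^{NC}$ values. The label reaches transmitter 1 over a secure link, which can be operated one block in advance. Transmitter 1 produces $\mathbf x_1$ from $W_1$, $V$ and its own private randomness. There is no other shared randomness, so $(W_1,\mathbf x_1)$ and $(W_2,\mathbf x_2)$ are independent given $V$.

The average error probabilities must vanish as $N\to\infty$. Weak secrecy requires $I(W_2;\mathbf y_1)=o(N)$, and perfect secrecy requires $I(W_2;\mathbf y_1)=0$. The message $W_1$ is always independent of $\mathbf y_2$. Since the Gaussian characteristic function has no zeros, perfect secrecy holds if and only if

$$\mathbf x_1+\mathbf x_2\ \text{ is independent of }\ W_2.\tag{2}$$

The capacity regions are denoted by $\mathcal C^{\rm perfect}$ and $\mathcal C^{\rm weak}$. The largest values of $R_2$ in them are $C_2^{\rm perfect}$ and $C_2^{\rm weak}$.

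The results are stated in terms of

$$\ell=\min\{a,b\},\qquad t^*=\frac{2\ell}{a+b},\qquad t=\min\Big\{\frac{4^C-1}{4^C+1},\,t^*\Big\},\tag{3}$$

$$G=\frac{4ab-(a+b)^2t^2}{4(a+b)(1-t)},\qquad C^*=\frac12\log\frac{a+b+2\ell}{|a-b|},\tag{4}$$

with $C^*=\infty$ when $a=b$. Note that $t=t^*$ exactly when $C\ge C^*$, and that

$$\ell-G=\frac{(a+b)(t^*-t)^2}{4(1-t)}.\tag{5}$$

## III. Gaussian Z-IC: Achievable Scheme

In [1], the link carries part of the message, and transmitter 1 cancels that part. Here, the link carries a randomized coarse description of the *direction* of $\mathbf x_2$, and transmitter 1 jams in roughly the opposite direction.

### A. Encoding and decoding

Let $C>0$, $c=t(a+b)/(2\sqrt{ab})\in(0,1)$ and $s=\sqrt{1-c^2}$. Take a channel code for receiver 2 with codewords $b\sqrt N\boldsymbol\xi_i$, $1\le i\le n$, where $\|\boldsymbol\xi_i\|=1$. Assign a list of $K$ indices to each message. Fix unit vectors $\mathbf u_1,\dots,\mathbf u_L$, where $L=\lfloor2^{NC}\rfloor-1$.

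*Normal mode.* Transmitter 2 picks $i$ uniformly from the list of its message and sends codeword $i$. It picks $V$ uniformly among the labels $v$ with $\langle\mathbf u_v,\boldsymbol\xi_i\rangle\ge c$. Transmitter 1 sends $a\sqrt N\boldsymbol\zeta$, where $\boldsymbol\zeta$ is uniform on

$$\mathcal K_V=\{\boldsymbol\zeta:\ \|\boldsymbol\zeta\|\le1,\ \langle\mathbf u_V,\boldsymbol\zeta\rangle\le-c\}.$$

*Repair mode.* Let $p_w$ be the density of $\mathbf x_1+\mathbf x_2$ in the normal mode given $W_2=w$. Put $p^*=\max_wp_w$ and $\Lambda=\int p^*\ge1$. With probability $1-1/\Lambda$, transmitter 2 replaces the normal mode by sending the spare label $0$. Transmitter 1 then stays silent, and $\mathbf x_2$ is drawn from $(p^*-p_w)/(\Lambda-1)$.

For every message, $\mathbf x_1+\mathbf x_2$ has the density $p^*/\Lambda$, so (2) holds exactly. Receiver 2 decodes $i$ and outputs the message whose list contains it.

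**Theorem 1.** For all $a,b,\sigma$ and all $C>0$,

$$C_2^{\rm perfect}\ \ge\ \frac12\log\Big(1+\frac{b^2}{\sigma^2}\Big)-\log\frac bG\ \ge\ \log\frac G\sigma.\tag{6}$$

*Proof:* See Appendix A.

**Corollary 1.** If $a>b$ and $C\ge\frac12\log\frac{a+3b}{a-b}$, then $C_2^{\rm perfect}=\frac12\log(1+b^2/\sigma^2)$ at every SNR.

*Proof:* By (5), $G=b$. Hence, (6) meets the point-to-point capacity. ∎

*Remark:* Suppose the power constraints are imposed on every codeword. At $C=0$, the characteristic function of $\mathbf x_1$ is analytic, and so is nonzero on a dense set. As in [8], (2) then makes $\mathbf x_2$ independent of $W_2$, and $R_2=0$. For any $C>0$, the above scheme run with both amplitudes equal to $\ell/2$ obeys these constraints and achieves at least $\frac12\log(1+\ell^2/\sigma^2)-2$. An arbitrarily slow link thus gives an unbounded gain.

## IV. Gaussian Z-IC: Outer Bound

Condition (2) also constrains pairs of signals that are exponentially unlikely to be sent together. The following inequality, valid in every dimension, exploits this. Define $\bar G=G$ if $\frac13\le a^2/b^2\le3$, and otherwise

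$$\bar G=\min\Big\{\frac{2^Cab}{a+b},\ \frac{a+b}{2(1+4^{-C})},\ \ell\Big\}.\tag{7}$$

**Theorem 2.** Let $C>0$, and let $V$ be finite with $H(V)\le NC$. Given $V=v$, let two vectors in $\mathbb R^N$ be independent, with bounded and compactly supported densities $f_{1v}$ and $f_{2v}$. Let their overall powers be at most $a^2$ and $b^2$. If a measurable function $q$ satisfies

$$\sum_v\Pr(V=v)f_{1v}(\mathbf x)f_{2v}(\mathbf y)\le q(\mathbf x+\mathbf y)\quad\text{for all }\mathbf x,\mathbf y,\tag{8}$$

then $\int q\ge(2\pi e\bar G^2)^{-N/2}$. Moreover, $\bar G\le\frac87G$.

*Proof:* See Appendix B.

**Theorem 3.** Let $C>0$, $\sigma\le\ell$ and $\delta=(\sigma/\ell)^{2/3}$. Then

$$C_2^{\rm perfect}\le\log\frac{\bar G}\sigma+\frac32\log(1+\delta).\tag{9}$$

*Proof:* See Appendix C.

## V. Capacity Characterization under Perfect Secrecy

### A. The rate of user 2 at high SNR

Theorems 1–3 give the main result.

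**Corollary 2.** If $\frac13\le a^2/b^2\le3$, then for every $C>0$, at high SNR,

$$\boxed{\,C_2^{\rm perfect}=\log\frac{4ab-(a+b)^2t^2}{4\sigma(a+b)(1-t)}+o(1)\,}\tag{10}$$

with $t$ as in (3). For all other gains, the leading term is achievable, and the capacity exceeds it by at most $\log\frac87+o(1)$, where $\log\frac87<0.2$.

The next theorem compares this with weak secrecy.

**Theorem 4.** Let $C>0$ and $\rho=\min\{\frac{4^C-1}{4^C+1},\frac ab,\frac ba\}$. Then

$$C_2^{\rm weak}\ge\log\frac{G_w}\sigma,\qquad G_w^2=\frac{a^2b^2(1-\rho^2)}{a^2+b^2-2\rho ab}.$$

If $\frac13\le a^2/b^2\le3$, then $C_2^{\rm weak}-C_2^{\rm perfect}$ vanishes at high SNR if and only if $C\ge C^*$. For $C<C^*$, its lower limit is at least $\log(G_w/G)>0$.

*Proof:* See Appendix D.

*Remarks:*

1. The equality $\mathcal C^{\rm perfect}=\mathcal C^{\rm weak}$ of [1] therefore does not extend to the Gaussian model. When $a=b$, it fails at high SNR for every finite $C>0$. In that case, the loss relative to the interference-free capacity is $\log(1+4^{-C})$ under perfect secrecy, and at most half of this under weak secrecy.
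2. For arbitrary gains, the high-SNR bounds also meet when $C\ge C^*$, and in the limit $C\downarrow0$.

### B. Finite bit gap result on the capacity region

Let $\mathcal O$ be the set of nonnegative rate pairs satisfying

$$\begin{aligned}R_1&\le\tfrac12\log(1+a^2),\qquad R_2\le\tfrac12\log(1+\ell^2/\sigma^2),\\ R_1+R_2&\le\tfrac12\log(1+a^2)+\tfrac12\log(1+\sigma^{-2})+C.\end{aligned}\tag{11}$$

**Theorem 5.** For all $a,b,\sigma$ and all $C\ge0$, $\mathcal C^{\rm perfect}\subseteq\mathcal O$. Conversely, if $(R_1,R_2)\in\mathcal O$, then $((R_1-3)^+,(R_2-3)^+)\in\mathcal C^{\rm perfect}$. The region $\mathcal C^{\rm weak}$ obeys (11) with $\ell^2$ replaced by $\min\{1+a^2,b^2\}$.

*Proof:* See Appendix E.

*Remark:* When $a\ge1$, this also determines $\mathcal C^{\rm weak}$ to within $3.5$ bits per user, in every interference regime.

## VI. Numerical Results and Discussion

The table lists the high-SNR loss $\log(\ell/\sigma)-C_2$ in bits, rounded to three decimals. The entries for perfect secrecy follow from Corollary 2. Those for weak secrecy are upper bounds from Theorem 4.

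| $b/a$ | Secrecy | $C\downarrow0$ | $C=0.5$ | $C=1$ | $C=\log3$ |
|---|---|---|---|---|---|
| 1 | perfect | 1.000 | 0.585 | 0.322 | 0.152 |
| 1 | weak | 0.500 | 0.292 | 0.161 | 0.076 |
| 1.5 | perfect | 0.737 | 0.329 | 0.093 | 0 |
| 1.5 | weak | 0.265 | 0.085 | 0.005 | 0 |

One example in [1] has $P=100$, unit direct gains and cross gain $0.5$. By Corollary 1, a link of $1.17$ bits gives user 2 its full capacity of $3.33$ bits with zero leakage. Canceling the entire codeword would need a link of $3.33$ bits.

## VII. Conclusions

The deterministic model predicts the perfect secrecy capacity region of the Gaussian Z-IC to within a constant, but it hides a real difference between perfect and weak secrecy. For received powers within a factor of $3$, the high-SNR tradeoff between the link rate and the perfectly secret rate of user 2 was found exactly, along with the link rate at which this difference disappears. The exact constant is not determined here for more unequal powers with $0<C<C^*$, or for $C=0$.

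## Appendix

### A. Proof of Theorem 1

Suppose each of $T_1,\dots,T_n$ is a sum of independent variables in $[0,\beta]$, and has mean at most $\bar T$. For $0<\eta\le1$, convexity gives $Ee^{\eta T_i/\beta}\le\exp((\eta+\eta^2)\bar T/\beta)$. By Jensen's inequality,

$$E\max_iT_i\le(1+\eta)\bar T+\frac{\beta\ln n}\eta.\tag{12}$$

Choose the channel code with vanishing maximal error probability and rate $R_0<\frac12\log(1+b^2/\sigma^2)$.

*1) Choice of the directions.* Draw the $\mathbf u_v$ independently and uniformly from the unit sphere. Let $\Omega$ be the volume of the unit ball. The standard cap estimates give, for a unit vector $\boldsymbol\xi$,

$$p_0:=\Pr(\langle\mathbf u_v,\boldsymbol\xi\rangle\ge c)=s^{N+o(N)},\qquad |\mathcal K_v|=\Omega s^{N+o(N)},$$

and $\Pr(\langle\mathbf u_v,\boldsymbol\xi\rangle\ge x)\le(1-x^2)^{(N-1)/2}$ for all $x\in[0,1]$.

Since $t\le t^*$, it holds that $c^2\le t$. Thus, $4^Cs^2\ge\frac{1+t}{1-t}(1-t)>1$, and $Lp_0$ grows exponentially. By the Chernoff and union bounds, with probability tending to one every codeword has at least $Lp_0/2$ admissible labels.

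On this event, the density of $\mathbf s=(\mathbf x_1+\mathbf x_2)/\sqrt N$ given index $i$ satisfies

$$\pi_i(\mathbf s)\le\frac{2T_i(\mathbf s)}{Lp_0a^N|\mathcal K_1|}.$$

Here, $T_i(\mathbf s)$ counts the labels $v$ with $\langle\mathbf u_v,\boldsymbol\xi_i\rangle\ge c$ and $\boldsymbol\zeta:=(\mathbf s-b\boldsymbol\xi_i)/a\in\mathcal K_v$.

Put $y=\|\mathbf s\|^2/(a+b)^2$. A counted label satisfies $\langle\mathbf u_v,\boldsymbol\xi_i-\boldsymbol\zeta\rangle\ge2c$. Also, when $\|\boldsymbol\zeta\|\le1$,

$$\|\mathbf s\|^2+ab\|\boldsymbol\xi_i-\boldsymbol\zeta\|^2=(a+b)(a\|\boldsymbol\zeta\|^2+b)\le(a+b)^2.$$

It follows that $T_i(\mathbf s)=0$ for $y>1-t^2$. For $y\le1-t^2$,

$$ET_i(\mathbf s)\le L\Big(1-\frac{t^2}{1-y}\Big)^{(N-1)/2}.$$

Apply (12) with $\eta=1$ and integrate in polar coordinates, using $y(1-\frac{t^2}{1-y})\le(1-t)^2$. This gives

$$E\int\max_iT_i\le\Omega(a+b)^N\Big[2NL(1-t)^{N-1}+(1-t^2)^{N/2}\ln n\Big].$$

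Since $2^{-C}\sqrt{1-t^2}\le1-t$, Markov's inequality provides directions for which

$$\int\max_i\pi_i\le\Big[\frac{(a+b)(1-t)}{as^2}\Big]^N2^{o(N)}=(b/G)^N2^{o(N)}.\tag{13}$$

*2) Choice of the lists.* Let $K=\lceil2^{NR'}\rceil$, where $R'>\log(b/G)$ and $R_2+R'<R_0$. Draw all list entries independently and uniformly from $\{1,\dots,n\}$. Apply (12) at each $\mathbf s$, with $\beta=\max_i\pi_i(\mathbf s)/K$ and $\eta=1/N$. Integrating and using (13),

$$E\Lambda\le1+\frac1N+\frac{(b/G)^N2^{o(N)}}K\to1.$$

The expected fraction of repeated list entries is at most $2^{NR_2}K/n\to0$. Since $\Lambda\ge1$, there are lists for which both this fraction and $\Lambda-1$ vanish. The error probability then vanishes.

The repair mode has vanishing probability and uses power at most $(a+b)^2$. Starting with a slightly smaller $b$ therefore meets the power constraint. The continuity of $G$ completes the proof. ∎

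### B. Proof of Theorem 2

By symmetry and scaling, assume $a=1+\epsilon$ and $b=1-\epsilon$, with $0\le\epsilon<1$. Assume $\int q<\infty$, and define $\gamma$ by $\int q=(2\pi e\gamma^2)^{-N/2}$. It is to be shown that $\gamma\le\bar G$.

*1) Transport maps.* Let $\mathbf g$ be standard Gaussian. The following facts are used [13], [14]. Every compactly supported law is the law of $\nabla\varphi(\mathbf g)$ for a convex $\varphi$ with bounded gradient. For such a $\varphi$, this law has a density if and only if the pointwise Hessian is nonsingular almost everywhere. In that case,

$$\mathsf N(\nabla\varphi(\mathbf g))^{1/2}=d(\varphi):=\exp\Big(\tfrac1NE\ln\det\nabla^2\varphi(\mathbf g)\Big).$$

The next lemma is proved by the Gaussian interpolation used for convex functions in [15]. Its limit $\rho\to1$ is Fathi's inequality [16], and the case of one Gaussian marginal is closely related to [17].

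**Lemma 1.** Let $\varphi,\psi$ be as above with nonsingular Hessians, or equal to $\|\cdot\|^2/2$. Let $\mathbf g,\mathbf g'$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, $|\rho|<1$. Then $\frac1N\operatorname{tr}\operatorname{Cov}(\nabla\varphi(\mathbf g),\nabla\psi(\mathbf g'))$ is at least $\rho\,d(\varphi)d(\psi)$ if $\rho\ge0$, and at most this value if $\rho\le0$.

*Proof:* The quantity is zero at $\rho=0$. The joint density $p_\rho$ satisfies $\partial_\rho p_\rho=\sum_i\partial_{g_i}\partial_{g_i'}p_\rho$. Integrate by parts, and discard the singular parts of the two Hessian measures, which are positive semidefinite. The derivative in $\rho$ is then at least $\frac1NE\operatorname{tr}(\nabla^2\varphi(\mathbf g)\nabla^2\psi(\mathbf g'))$. For positive semidefinite matrices, $\frac1N\operatorname{tr}(\mathbf A\mathbf B)\ge(\det\mathbf A\det\mathbf B)^{1/N}$. By Jensen's inequality, the derivative is at least $d(\varphi)d(\psi)$. ∎

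Let $\varphi_{iv}$ correspond to $f_{iv}$ for $i=1,2$, and put $\varphi_{3v}=\varphi_{1v}+\varphi_{2v}$. Let $\mathbf g_1,\mathbf g_2,\mathbf g_3$ be jointly Gaussian standard vectors independent of $V$, with correlations chosen below. For $i=1,2,3$, define

$$\mathbf u_i=\nabla\varphi_{iV}(\mathbf g_i),\quad d_i^2=\mathsf N(\mathbf u_i|V),\quad \mathbf m_i=E[\mathbf u_i|V],\quad \nu_i=\mathsf P(\mathbf u_i-\mathbf m_i).$$

Then $\nu_i\ge d_i^2$ and $\mathbf m_3=\mathbf m_1+\mathbf m_2$. Minkowski's determinant inequality and Jensen's inequality give $d_3\ge d_1+d_2$. By Jensen's inequality again, Lemma 1 holds for conditional covariances averaged over $V$, with the $d_i$ in place of $d(\cdot)$.

*2) Two couplings.* First, keep only the term $v=V$ in (8), and evaluate it at $\mathbf x=\nabla\varphi_{1V}(\mathbf g_3)$, $\mathbf y=\nabla\varphi_{2V}(\mathbf g_3)$. Taking logarithms and expectations,

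$$-H(V)-h(\mathbf u_1|V)-h(\mathbf u_2|V)\le E\log q(\mathbf u_3)\le\log\!\int\! q-h(\mathbf u_3).$$

Hence,

$$\gamma^2\,\mathsf N(\mathbf u_3)\le4^Cd_1^2d_2^2.\tag{14}$$

Second, let $\mathbf g_1,\mathbf g_2$ have correlation $r\in[0,1)$. For $\theta\in[0,1]$, put $\mathbf e=(1+\theta)\mathbf u_2-(1-\theta)\mathbf u_1$, and let $p_e$ be its density. Multiply (8) by $p_e((1+\theta)\mathbf y-(1-\theta)\mathbf x)$ and integrate. The right side becomes $2^{-N}\int q$.

The law of $(\mathbf u_1,\mathbf u_2)$ has divergence at most $I(\mathbf u_1;\mathbf u_2|V)\le-\frac N2\log(1-r^2)$ from the mixture in (8). By the variational formula for divergence, the left side is at least $2^{-h(\mathbf e)}(1-r^2)^{N/2}$. Hence,

$$\mathsf P(\mathbf e)\ge\mathsf N(\mathbf e)\ge4\gamma^2(1-r^2).\tag{15}$$

*3) The three bounds in (7).* The first follows from (14), since $\mathsf N(\mathbf u_3)\ge(d_1+d_2)^2$, $d_1\le a$ and $d_2\le b$. The third is (15) with $\theta=1$ and $r=0$.

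For the second, take $\theta=0$ and $r=4^{-C}$. The Cauchy–Schwarz inequality gives $\sqrt{\mathsf P(\mathbf m_1)\mathsf P(\mathbf m_2)}\le ab-d_1d_2$. With Lemma 1, this yields $\mathsf P(\mathbf e)\le(a+b)^2-2(1+r)d_1d_2$. Also, (14) gives $d_1d_2\ge4r\gamma^2$. Substituting in (15), $4\gamma^2(1+r)^2\le(a+b)^2$.

If $C\ge C^*$, then $G=b$ and the theorem is proved. From now on, $0<t<b$ and $4^C=\frac{1+t}{1-t}$. Fix

$$\theta=\frac\epsilon{1-t}\in[0,1).$$

The ratios of $G$ to the three terms in (7) are, respectively,

$$\frac{1-t^2/(ab)}{\sqrt{1-t^2}},\qquad 1-\theta^2\,\frac{1-t}{1+t},\qquad 1-\frac{1-\theta}2\cdot\frac{b-t}b.$$

One of them is always at least $\frac78$:

- If $t\ge\frac13$ and $\theta\le\frac12$, the second is.
- If $t\ge\frac13$ and $\theta>\frac12$, then $b-t=(1-t)(1-\theta)\le t$, and the third is.
- If $t<\frac13$ and $ab\ge8t^2$, the first is.
- If $t<\frac13$ and $ab<8t^2$, then $\epsilon>\frac13$ and $b<6t^2<2t$. Thus, $b-t<t$ and $1-\theta<\frac12$, and the third is.

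This proves $\bar G\le\frac87G$. It remains to prove $\gamma\le G$ when $a/b\le\sqrt3$, in which case $\epsilon<0.27$. Suppose that $\gamma>G$.

*4) Relating the two couplings.* Set

$$\kappa=\theta\epsilon,\quad \mu=1-\kappa,\quad \omega=1-2\kappa,\quad D=ab-t^2,\quad r=\frac{\mu-t}{\mu+t}.$$

Recall that $c^2=t^2/(ab)$ and $s^2=D/(ab)$. The following identities hold by substitution:

$$\begin{gathered}2G=\mu+t,\qquad D=2(1-t)G,\qquad \mu-t=(1-t)(1-\theta^2),\\ (1-\theta)a=\mu-\theta t,\qquad(1+\theta)b=\mu+\theta t.\end{gathered}\tag{16}$$

In particular, $0<r<1$, and (15) gives $\mathsf N(\mathbf e)\ge4t\mu$.

Let $\mathbf g_0,\mathbf g'$ be further independent standard Gaussian vectors, and define

$$\mathbf n=s(1+\theta)b\,\mathbf g_2-s(1-\theta)a\,\mathbf g_1+2\sqrt\mu\,\mathbf g_0,$$

$$\mathbf g_3=-\frac\epsilon{2s\mu}\mathbf n+\beta\mathbf g',\qquad\beta^2=\frac{(1-t^2)\omega}{\mu s^2}.$$

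By (16), $\mathsf P(\mathbf n)=4\mu(1+t-c^2\mu)$. Since $s^2+\epsilon^2c^2=1-t^2$, the vector $\mathbf g_3$ is standard. Its correlations with $\mathbf g_1,\mathbf g_2,\mathbf g_0$ are

$$\frac{\epsilon t(1-\theta)}{2G},\qquad-\frac{\epsilon t(1+\theta)}{2G},\qquad-\frac\epsilon{s\sqrt\mu}.\tag{17}$$

Put $\mathbf e'=\mathbf e+2\sqrt\mu\,\mathbf g_0$. The entropy power inequality gives $\mathsf N(\mathbf e')\ge4\mu(1+t)$. Moreover,

$$I(\mathbf e';\mathbf u_3)\le I(V;\mathbf u_3)+I(\mathbf g_0,\mathbf g_1,\mathbf g_2;\mathbf g_3)=\frac N2\log\frac{\mathsf N(\mathbf u_3)}{\beta^2d_3^2}.$$

Write $\xi_1=d_1/(as)$, $\xi_2=d_2/(bs)$ and $\xi_3=d_3/(2s)$. By (14) and $\gamma>G$, $\mathsf N(\mathbf u_3)<4(1-t^2)\xi_1^2\xi_2^2$. Therefore,

$$\mathsf P(\mathbf e'+\theta\mathbf u_3)\ge\mathsf N(\mathbf e'|\mathbf u_3)>4(1+t)\omega\,\frac{\xi_3^2}{\xi_1^2\xi_2^2}.$$

With $\lambda=\frac{2\omega(t+\kappa)}{\mu(\mu-t)}>0$, it follows that

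$$\Phi:=\lambda\mathsf P(\mathbf e)+\mathsf P(\mathbf e'+\theta\mathbf u_3)>4\lambda t\mu+4(1+t)\omega\,\frac{\xi_3^2}{\xi_1^2\xi_2^2}.\tag{18}$$

*5) An upper bound on $\Phi$.* Define $\chi=\lambda(1-\theta^2)+1-4\theta^2$ and

$$k_1=\frac ba(\chi-\theta^2)-2\theta(1-\theta),\qquad k_2=\frac ab(\chi-\theta^2)+2\theta(1+\theta).$$

The restriction on $a/b$ is needed to show $k_1\ge0$, which also implies $\chi,k_2\ge0$. Since $2a/b<3.5$, it suffices to check that

$$\lambda(1-\theta^2)=\frac{2\omega}\mu\Big(\frac t{1-t}+\theta^2\Big)\ge1.5\theta^2+3.5\theta-1.$$

From $\epsilon<0.27$, it holds that $\frac t{1-t}\ge3.7\theta-1$. If $\theta\le\frac12$, then $2\omega/\mu\ge1.5$, and the inequality follows. If $\theta>\frac12$, then $2\omega/\mu\ge1.25$, and the left side exceeds the right by at least $1.125\theta-0.25-0.25\theta^2>0$.

The conditional means contribute the following amount to $\Phi$:

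$$\lambda\mathsf P\big((1+\theta)\mathbf m_2-(1-\theta)\mathbf m_1\big)+\mathsf P\big((1+2\theta)\mathbf m_2-(1-2\theta)\mathbf m_1\big).$$

Its cross term has coefficient $-2\chi$. Since $-2\langle\mathbf m_1,\mathbf m_2\rangle\le\frac ba\|\mathbf m_1\|^2+\frac ab\|\mathbf m_2\|^2$, this contribution is at most $M_1(a^2-\nu_1)+M_2(b^2-\nu_2)$, where

$$M_1=\lambda(1-\theta)^2+(1-2\theta)^2+\tfrac ba\chi,\qquad M_2=\lambda(1+\theta)^2+(1+2\theta)^2+\tfrac ab\chi.$$

The conditional variances contribute

$$(1+\lambda)\big[(1-\theta)^2\nu_1+(1+\theta)^2\nu_2\big]+\theta^2\nu_3+4\mu,$$

where $\nu_3\le(1+\frac ba)\nu_1+(1+\frac ab)\nu_2$. The total coefficient of $\nu_i$ is thus $-k_i\le0$ for $i=1,2$, so $\nu_i$ may be replaced by $d_i^2$.

Each of the four conditional covariances enters $\Phi$ with a sign opposite to that of its correlation, which is $r$ or an entry of (17). Lemma 1 therefore bounds all four terms from above. Altogether,

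$$\Phi\le M_1a^2+M_2b^2+4\mu-Q(\xi),\tag{19}$$

where

$$\begin{aligned}Q(\xi)={}&k_1a^2s^2\xi_1^2+k_2b^2s^2\xi_2^2+2(1+\lambda)(1-\theta^2)rD\,\xi_1\xi_2\\&+(K_1\xi_1+K_2\xi_2+8\kappa)\,\xi_3,\end{aligned}$$

with $K_1=4\epsilon^2t(1-\theta)^2/b$ and $K_2=4\epsilon^2t(1+\theta)^2/a$.

Now apply the same second-moment computation to

$$\mathbf u_1=a(-c\mathbf g+s\mathbf g_1),\quad\mathbf u_2=b(c\mathbf g+s\mathbf g_2),\quad\mathbf u_3=-2\epsilon c\mathbf g+2s\mathbf g_3,$$

with an independent standard Gaussian $\mathbf g$ in the role of $V$. Every step leading to (19) is then an equality, and $\xi=(1,1,1)$. In this case, $\mathsf P(\mathbf e)=4t\mu$ and $\mathsf P(\mathbf u_3)=4(1-t^2)$. Also, $\mathbf u_3+(\epsilon/\mu)\mathbf e'$ is independent of $\mathbf e'$, which gives $\mathsf P(\mathbf e'+\theta\mathbf u_3)=4(1+t)\omega$. Hence,

$$M_1a^2+M_2b^2+4\mu=Q(1,1,1)+4\lambda t\mu+4(1+t)\omega.$$

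Returning to the original vectors, (18) and (19) imply

$$F(\xi)<F(1,1,1),\qquad F(\xi):=Q(\xi)+4(1+t)\omega\,\frac{\xi_3^2}{\xi_1^2\xi_2^2}.\tag{20}$$

*6) The contradiction.* Let $F_i$ be the partial derivatives at $(1,1,1)$, and put $H=1+t-\kappa c^2>0$. The construction of $\mathbf g_3$ gives $K_1+K_2+8\kappa=(2\kappa/\mu)\mathsf P(\mathbf n)$. Thus,

$$F_3=8\kappa(1+t-c^2\mu)+8(1+t)\omega=8\mu H.$$

Using $\chi-\theta^2=(1+\lambda)(1-\theta^2)-4\theta^2$ and $(1+r)D(1-\theta^2)=2\mu(\mu-t)$,

$$F_1=-4\mu(1+t-3\kappa)-\frac{4\theta}b\Big[D\big(2\theta b+(1-\theta)a\big)-\epsilon t(1-t)(1-\theta)^2\Big].$$

The bracket equals $\mu(D+2\epsilon b)$. This follows from $(1-\theta)a=\mu-\theta t$, $\theta D=\epsilon(\mu+t)$ and $(1-t)(1-\theta)^2=2b-\mu-t$. Hence,

$$F_1=-4\mu\big(1+t-\kappa+\theta D/b\big)=-4a\mu H.$$

Changing the signs of $\epsilon$ and $\theta$ in these identities gives $F_2=-4b\mu H$.

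The function $F$ is a sum of monomials with nonnegative coefficients, so it is convex in $(\ln\xi_1,\ln\xi_2,\ln\xi_3)$. Therefore,

$$F(\xi)\ge F(1,1,1)+8\mu H\Big(\ln\xi_3-\frac a2\ln\xi_1-\frac b2\ln\xi_2\Big).$$

Finally, $d_3\ge d_1+d_2$ gives $\xi_3\ge\frac a2\xi_1+\frac b2\xi_2\ge\xi_1^{a/2}\xi_2^{b/2}$. This contradicts (20), and so $\gamma\le G$. ∎

### C. Proof of Theorem 3

Consider perfectly secret codes with $M$ messages for user 2, decoder $\hat w$ and vanishing error probability. Put $\tau=\sigma/\delta$. Let $\mathbf u$ be independent of everything else and uniform on the ball $\mathcal B$ of radius $\tau\sqrt N$. Since $\sigma^2\le\tau^2=\delta\ell^2$, the powers of $\mathbf x_1+\mathbf u$ and $\mathbf y_2$ are at most $(1+\delta)a^2$ and $(1+\delta)b^2$.

Define the events

$$\mathcal E_1=\{\|\mathbf x_1+\mathbf u\|\le N\},$$

$$\mathcal E_2=\big\{\hat w(\mathbf y_2)=W_2,\ \|\mathbf y_2\|\le N,\ \big|\|\mathbf z_2\|^2-N\big|\le N^{2/3}\big\}.$$

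Then $p_N:=\Pr(\mathcal E_1\cap\mathcal E_2)\to1$. Conditioned on both events, $\mathbf x_1+\mathbf u$ and $\mathbf y_2$ remain independent given $V$, and their powers grow by a factor of at most $1/p_N$.

Given $V=v$, the unnormalized density of $\mathbf x_1+\mathbf u$ on $\mathcal E_1$ is at most

$$|\mathcal B|^{-1}\Pr\big(\|\mathbf x-\mathbf x_1\|\le\tau\sqrt N\ \big|\ V=v\big)$$

at every $\mathbf x$. The unnormalized density of $\mathbf y_2$ on $\mathcal E_2\cap\{V=v\}$ is at most

$$\frac{\beta_N}M\Pr\big(V=v,\ \|\mathbf y-\mathbf x_2\|\le\sigma_N\sqrt N\ \big|\ W_2=\hat w(\mathbf y)\big)$$

at every $\mathbf y$, where $\sigma_N\to\sigma$ and $\beta_N=(2\pi e\sigma^2)^{-N/2}2^{o(N)}$.

Multiply the two bounds and sum over $v$. Conditional independence and the triangle inequality bound the conditioned joint density by

$$\frac{\beta_N}{Mp_N|\mathcal B|}\Pr\big(\|\mathbf x+\mathbf y-(\mathbf x_1+\mathbf x_2)\|\le(\tau+\sigma_N)\sqrt N\ \big|\ W_2=\hat w(\mathbf y)\big).$$

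By (2), the conditioning on $W_2$ can be dropped. The bound is thus a function $q(\mathbf x+\mathbf y)$, with

$$\int q=\frac{\beta_N}{Mp_N}\Big(1+\frac{\sigma_N}\tau\Big)^N.$$

Apply Theorem 2 with $a$ and $b$ both multiplied by $\sqrt{(1+\delta)/p_N}$. Their ratio is unchanged, and $\bar G$ is multiplied by the same factor. Hence, $M^{1/N}\le(1+\delta)^{3/2}\bar G/\sigma+o(1)$. ∎

### D. Proof of Theorem 4

Let $V$ be uniform over a code $\{\mathbf u_v\}\subset\mathbb R^n$ with $\|\mathbf u_v\|^2=n$. Choose the code to be reliable at SNR $2\rho/(1-\rho)$, with rate approaching $\frac12\log\frac{1+\rho}{1-\rho}\le C$ from below. With independent standard Gaussian $\mathbf g_1,\mathbf g_2$, put

$$\mathbf x_1=a(-\sqrt\rho\,\mathbf u_V+\sqrt{1-\rho}\,\mathbf g_1),\qquad\mathbf x_2=b(\sqrt\rho\,\mathbf u_V+\sqrt{1-\rho}\,\mathbf g_2).$$

The label can be decoded from $\mathbf x_2/b-\mathbf x_1/a$. By Fano's inequality,

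$$h(\mathbf x_1,\mathbf x_2)\ge n\log\big(2\pi e\,ab\sqrt{1-\rho^2}\big)-o(n).$$

Regard each block as one use of a memoryless wiretap channel with input $\mathbf x_2$, in which transmitter 2 draws $V$ from its conditional law given $\mathbf x_2$. Wiretap coding [4] achieves, per block,

$$I(\mathbf x_2;\mathbf y_2)-I(\mathbf x_2;\mathbf x_1+\mathbf x_2)\ge h(\mathbf x_1,\mathbf x_2)-h(\mathbf x_1+\mathbf x_2)-h(\sigma\mathbf z_2).$$

The sum $\mathbf x_1+\mathbf x_2$ has power $a^2+b^2-2\rho ab$, which gives $C_2^{\rm weak}\ge\log(G_w/\sigma)$.

For $C\ge C^*$, Theorems 1 and 5 show that both capacities equal $\log(\ell/\sigma)+o(1)$.

For $C<C^*$, by Corollary 2 it suffices to show $G_w>G$. Normalize $a=1+\epsilon\ge b=1-\epsilon$. If $t\ge b/a$, then $G_w=b>G$ by (5). If $t<b/a$, then $\epsilon(1+t)<1-t$, and

$$G_w^2=\frac{a^2b^2(1-t^2)}{2[1-t+\epsilon^2(1+t)]}>\frac{a^2b^2(1+t)^2}4\ge G^2.$$

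The last step uses $ab-t^2\le ab(1-t^2)$. ∎

### E. Proof of Theorem 5

*1) Outer bound.* The arguments are of the type used in [2], and $o(N)$ terms are omitted. Secrecy and Fano's inequality give

$$NR_2\le I(\mathbf x_2;\mathbf y_2|\mathbf y_1)\le\min\{h(\mathbf y_2),\,h(\mathbf y_2-\mathbf y_1)\}-h(\sigma\mathbf z_2).$$

This is the stated bound on $R_2$ for weak secrecy. Under perfect secrecy, (2) allows $\mathbf x_1+\mathbf x_2$ to replace $\mathbf y_1$, which gives the bound in (11).

Put $\mathbf r=\mathbf x_1+\mathbf z_1$. Giving $(\mathbf x_2,V)$ to receiver 1 yields $NR_1\le h(\mathbf r)-h(\mathbf r|W_1,V)$, and hence the bound on $R_1$. Since $W_1$ is decodable from $\mathbf y_1$,

$$NR_2\le H(V)+H(W_2|\mathbf y_1,W_1,V)\le NC+h(\mathbf r-\sigma\mathbf z_2|W_1,V)-h(\sigma\mathbf z_2).$$

By data processing,

$$h(\mathbf r-\sigma\mathbf z_2|W_1,V)-h(\mathbf r|W_1,V)\le I(\mathbf z_2;\mathbf z_1-\sigma\mathbf z_2)=\tfrac N2\log(1+\sigma^2).$$

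Adding the bounds gives the sum rate constraint.

*2) A perfectly secret lattice symbol.* The construction follows the idea of [8]. For an integer $M\ge2$, let $\psi$ be the function on the circle equal to $\cos(Mx)$ for $|x|\le\pi/(2M)$ and zero elsewhere. Let $K_1,K_2$ be independent integers with $\Pr(K_i=k)\propto|\hat\psi(k)|^2$. By Parseval's identity, $EK_i^2=M^2$.

Their characteristic function $\phi$ is the normalized autocorrelation of $\psi$, so it vanishes for $\pi/M\le|x|\le\pi$. Thus, $\phi(x)\phi(x+2\pi j/M)=0$ whenever $j\not\equiv0\pmod M$. This says that $K_2\bmod M$ is uniform and independent of $K_1+K_2$. Since $\phi''(2\pi j/M)=0$ for these $j$, the second moment of $K_2$ given any residue is also $M^2$.

*3) The scheme.* Let $(R_1,R_2)\in\mathcal O$. If $R_2\le3$, transmitter 2 stays silent. Otherwise, split $R_2-3=R_c+R_p$, with $R_c=\min\{C,R_2-3\}$. Set

$$M=\lceil2^{R_p+2}\rceil,\quad\Delta^2=1.2\sigma^2,\quad P_0=\Delta^2M^2,\quad P_c=(4^{R_c}-1)(\sigma^2+P_0).$$

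The transmitters send

$$x_1=x_p-x_c+\Delta K_1,\qquad x_2=x_c+\Delta K_2.$$

Here, $x_p$ is a Gaussian codeword of power $a^2/2$ for $W_1$. The Gaussian codeword $x_c$ has power $P_c$ and carries the part of $W_2$ of rate $R_c$, which is shared over the link as in [1]. The part of rate $R_p$ selects a codeword of residues modulo $M$, and each $K_2$ is drawn given its residue. If $R_p=0$, the lattice terms are omitted and $P_0=0$.

The sum $x_p+\Delta(K_1+K_2)$ is independent of $W_2$, so secrecy is perfect. Since $M\le5\cdot2^{R_p}$, it holds that $P_0\le30\sigma^24^{R_p}$. The power constraints are met because

$$P_0+P_c\le\sigma^2(31\cdot4^{R_2-3}-1)\le\ell^2/2.$$

Receiver 2 first decodes $x_c$, treating the rest as noise, which supports the rate $R_c$. By the dithering bound of [18], the residues then support the rate

$$\log M-H(K_2|\Delta K_2+\sigma z_2)\ge\log M-\tfrac12\log\Big[2\pi e\Big(\tfrac1{12}+\tfrac1{1.2}\Big)\Big]>R_p.$$

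Receiver 1 achieves at least $\frac12\log(1+a^2)-\frac12-J$, where $J=h(\Delta(K_1+K_2)+z_1)-h(z_1)$. If $R_p=0$, then $J=0$ and the proof is complete. Otherwise, bounding $J$ by $H(K_1+K_2)\le\frac12\log[2\pi e(2M^2+\frac1{12})]$, and also through the variance, gives

$$4^J\le\min\{856\cdot4^{R_p},\ 1+60\sigma^24^{R_p}\}.$$

Put $U=4^{R_2-C}\sigma^2/(1+\sigma^2)\ge32\cdot4^{R_p}\min\{1,\sigma^2\}$. Then $4^J\le32\max\{1,U\}$. On the other hand, (11) gives $R_1\le\frac12\log(1+a^2)-\frac12\log\max\{1,U\}$. User 1 therefore loses at most $\frac12+\frac52=3$ bits. ∎

## References

[1] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02442, 2016.

[2] P. Mohapatra, C. R. Murthy, and J. Lee, "Outer bounds on the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02468, 2016.

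[3] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[4] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975; I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[5] Z. Li, R. D. Yates, and W. Trappe, "Secrecy capacity region of a class of one-sided interference channel," in *Proc. ISIT*, 2008.

[6] X. He and A. Yener, "Secure degrees of freedom for Gaussian channels with interference: Structured codes outperform Gaussian signaling," arXiv:0905.2638, 2009.

[7] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947, 2020.

[8] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," *IEEE Trans. Inf. Theory*, 2015, arXiv:1206.3392.

[9] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

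[10] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," in *Proc. ISIT*, 2014.

[11] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, 2020.

[12] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[13] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, 1991; R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005, Secs. 5.5 and 6.2.

[15] Y. Hu, "Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities," *J. Theoret. Probab.*, 1997.

[16] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, 2018.

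[17] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

[18] L. H. Ozarow and A. D. Wyner, "On the capacity of the Gaussian channel with a finite number of input levels," *IEEE Trans. Inf. Theory*, 1990.
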